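# A Short Proof of the Kernel Ortho-Mapping Bound for Feature Evolvable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data stream changes its feature space, one would like to know how far the optimal classifier can move. The main theorem of Xing et al. (2025) bounds this movement by the Kernel Ortho-Mapping (KOM) discrepancy of the two kernels. We give a short proof with the same hypotheses and constants. The optimality conditions make the change in predictions form a non-acute angle with the change in dual coefficients, and one triangle inequality turns this into the bound. The argument uses no linearization, no comparison of objective values and no estimate of weight vectors. A small variation removes one of the two terms in the bound, and the remaining square root cannot be improved. We also give a short proof of the accompanying regret theorem.

## 1. Introduction

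A learner on a data stream may lose its features and receive new ones, for instance when measuring devices are replaced. Feature evolvable learning (Hou et al., 2017) uses a brief period in which both sets of features are visible to carry the old model into the new space. This is worthwhile when the two spaces lead to similar classifiers.

Xing et al. (2025) made this precise through the KOM discrepancy. Their main result (Theorem 3.3) bounds the gap between the optimal hinge-loss classifiers of two feature spaces. It motivates their one-pass method OPFES and enters its regret bound (Theorem 4.3). Their proof, like that of Cortes et al. (2010) for kernel approximation, places both classifiers in a common space, compares the weight vectors and then returns to predictions.

We compare the predictions directly, with the following results.

- We prove Theorem 3.3 of Xing et al. (2025) from the textbook optimality conditions and elementary linear algebra.
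- We show that the linear term of that bound can be deleted, and that the exponent $1/2$ of the other term is optimal.
- We prove their Theorem 4.3 with an explicit constant, using only scalar concentration inequalities.

Section 2 fixes the setting, Section 3 treats the gap between classifiers, Section 4 treats the regret, and Section 5 concludes. The appendices contain complete proofs, which use no result of Xing et al. (2025).

## 2. Preliminaries

**Optimal classifiers.** Let $S_n=\{(x_i^{[1]},x_i^{[2]},y_i)\}_{i=1}^n$ be a sample seen in two feature spaces, with $y_i\in\{-1,+1\}$. For $k=1,2$, let $\mathcal K^{[k]}$ be a positive semidefinite kernel with $\mathcal K^{[k]}(x,x)\le r^2$, reproducing kernel Hilbert space $\mathbb H^{[k]}$ and Gram matrix $\mathbf K^{[k]}$. For $\lambda>0$, put

$$
h_*^{[k]}=\arg\min_{h\in\mathbb H^{[k]}}\ \frac1n\sum_{i=1}^n\max\{0,1-y_ih(x_i^{[k]})\}+\frac\lambda2\|h\|_{\mathbb H^{[k]}}^2 . \tag{1}
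$$

**Gap and discrepancy.** The gap between the classifiers and the KOM discrepancy are

$$
\hat\rho=\frac1n\sum_{i=1}^n\big|h_*^{[1]}(x_i^{[1]})-h_*^{[2]}(x_i^{[2]})\big|,
\qquad
\hat{\mathcal E}=\frac1{\sqrt n}\min_{\mathbf U\in\mathcal U_n}\Big\|\mathbf U\sqrt{\mathbf K^{[1]}}-\sqrt{\mathbf K^{[2]}}\Big\|_F ,
$$

where $\mathcal U_n$ is the set of $n\times n$ orthogonal matrices. Up to normalization, $\hat{\mathcal E}$ is the Bures–Wasserstein distance (Bhatia et al., 2019).

**Optimality conditions.** Zero is a subgradient of the objective in Eqn. (1) at its minimizer. Written out, this gives the usual conditions for a support vector machine (see Steinwart & Christmann, 2008):

$$
h_*^{[k]}=\frac1{\lambda n}\sum_{i=1}^n\alpha_i^{[k]}y_i\,\mathcal K^{[k]}(x_i^{[k]},\cdot)
\quad\text{with}\quad \alpha_i^{[k]}\in[0,1], \tag{2}
$$

where $\alpha_i^{[k]}=1$ if $y_ih_*^{[k]}(x_i^{[k]})<1$, and $\alpha_i^{[k]}=0$ if $y_ih_*^{[k]}(x_i^{[k]})>1$.

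Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

## 3. On the Gap between Optimal Classifiers

### 3.1. Bounding the Gap by the KOM Discrepancy

The main theorem is the following.

**Theorem 3.1** (Xing et al., 2025, Theorem 3.3)**.** *For every sample $S_n$,*

$$
\hat\rho\le\frac r\lambda\hat{\mathcal E}+\frac r\lambda\sqrt{2r\hat{\mathcal E}} .
$$

The proof, in Appendix A.1, has a simple picture. After scaling, let $p$ be the change in predictions, $d$ the change in dual coefficients, and $\varepsilon$ the spectral distance between the Gram matrices. Optimality puts $p$ in the half-space $\langle p,d\rangle\le0$. Linear algebra puts $p$ within $\varepsilon$ of the ball with diameter $[0,d]$. This ball touches the half-space only at the origin, so $p$ is small:

$$
\|p\|^2+\|d/2\|^2\le\|p-d/2\|^2\le(\|d/2\|+\varepsilon)^2 .
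$$

### 3.2. A Sharper Bound

Expanding the middle term, instead of applying the triangle inequality, gives more.

**Proposition 3.2.** *For every sample $S_n$,*

$$
\hat\rho\le\Big(\frac1n\sum_{i=1}^n\big|h_*^{[1]}(x_i^{[1]})-h_*^{[2]}(x_i^{[2]})\big|^2\Big)^{1/2}
\le\frac r\lambda\sqrt{\frac{\|\mathbf K^{[1]}-\mathbf K^{[2]}\|}{n}}
\le\frac r\lambda\sqrt{2r\hat{\mathcal E}} .
$$

*Moreover, for $n=3$, $r^2=5$ and $\lambda=1/6$, there are samples with arbitrarily small $\hat{\mathcal E}>0$ and $\hat\rho\ge\sqrt{\hat{\mathcal E}}/3$.*

Appendix A.2 contains the calculation and the example. Theorem 3.1 does not depend on either.

**Relation to previous proofs**

The proof of Xing et al. (2025, Appendix A.2) has five stages:

1. It linearizes both problems by empirical kernel maps and aligns the maps.
2. It adds two strong convexity inequalities.
3. It bounds the resulting differences of risks by Lipschitz continuity.
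4. It bounds both weight norms by the optimality conditions.
5. It converts the distance between weights into a distance between predictions.

This scheme goes back to Cortes et al. (2010, Proposition 2) and was extended by Sutherland & Schneider (2015). Their bounds also cover test points, and involve the fourth root of the spectral distance between Gram matrices. Of the five stages, we keep only the optimality conditions. The rotation $\mathbf U$ appears once, to bound $\varepsilon$.

Köhler & Christmann (2022) prove stability under a change of kernel for general distributions and convex Lipschitz losses. Applied on the index set of the sample, their $L_1$ bound reads $\hat\rho\le(\gamma+2r\sqrt\gamma)/\lambda$, where $\gamma$ is the mean absolute entry of $\mathbf K^{[1]}-\mathbf K^{[2]}$. A square-root dependence on the kernel difference was therefore already known. Substituting $\gamma\le2r\hat{\mathcal E}$ gives twice the bound of Theorem 3.1.

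Perturbation bounds for the dual solution itself use definiteness (Daniel, 1973) or quadratic growth (Do & Nguyen, 2026). We need neither, because we never show that $d$ is small.

Our individual ingredients are classical. Monotonicity of subgradients is a standard tool for the stability of kernel methods (Steinwart & Christmann, 2008, Chapter 5). The ball with diameter $[0,d]$ is the usual description of a firmly nonexpansive map (Bauschke & Combettes, 2011). Comparisons of the Bures distance with norms of Gram differences are also known (see Harvey et al., 2024). Our contribution is to combine these into a direct estimate of the predictions.

## 4. The Regret of OPFES

We use the setting in which Xing et al. (2025, Appendix C.3) analyze OPFES. The examples $(x_t^{[1]},x_t^{[2]},y_t)$ are i.i.d. The kernels are the inner products of two fixed feature maps $z^{[1]},z^{[2]}$ with values in $\mathbb R^N$ and norms at most $r$. Write $z_t^{[k]}=z^{[k]}(x_t^{[k]})$ and

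$$
\ell_t^{[k]}(w)=\max\{0,1-y_t\langle w,z_t^{[k]}\rangle\}+\frac\lambda2\|w\|^2,
\qquad
\mathcal E^2=\min_{\mathbf U\in\mathcal U_N}\mathbb E\big\|\mathbf Uz_t^{[1]}-z_t^{[2]}\big\|^2 .
$$

Online gradient descent on losses $\ell_t$ sets $w_t=w_{t-1}-\tau_tg_t$ with $g_t\in\partial\ell_t(w_{t-1})$. We restart the index $t$ in each of the three stages.

- **Previous stage.** Run $T_1$ steps on $\ell_t^{[1]}$ from $0$ with $\tau_t=1/(\lambda t)$. Call the last iterate $v$.
- **Evolving stage.** On $T_e$ examples, choose $\mathbf U_*\in\mathcal U_N$ to minimize $\sum_t\|\mathbf Uz_t^{[1]}-z_t^{[2]}\|^2$. This is the transpose of the matrix in their Proposition 4.1.
- **Current stage.** Run $T_2$ steps on $\ell_t^{[2]}$ from $w_0=\mathbf U_*v$.

Let $w_*$ minimize the total loss of the current stage. As in their Lemmas C.4 and C.7, each loss is charged to the model held when the example arrives:

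$$
\mathrm{Reg}=\frac1{T_2}\sum_{t=1}^{T_2}\big(\ell_t^{[2]}(w_{t-1})-\ell_t^{[2]}(w_*)\big).
$$

Their statement leaves the stepsize of the current stage unspecified. We cover both schedules that occur in their analysis.

**Theorem 4.1** (Xing et al., 2025, Theorem 4.3, with an explicit constant)**.** *Let the current stage use either*

$$
\text{(i)}\ \ \tau_t=\frac1{\lambda t}\qquad\text{or}\qquad\text{(ii)}\ \ \tau_t=\frac{\|w_0-w_*\|}{r\sqrt{T_2}} .
$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$ over the stream,*

$$
\mathrm{Reg}\le\frac{4r^2}{\lambda\sqrt{T_2}}\Big(\frac{\mathcal E}r+\sqrt{\frac{\mathcal E}r}\Big)^{1/2}
+\frac{72r^2}{\lambda\sqrt{T_2}}\Big[\Big(\frac1{\sqrt{T_1}}+\frac1{\sqrt{T_e}}+\frac1{\sqrt[4]{T_2}}\Big)\sqrt{\ln\frac6\delta}\Big]^{1/2}. \tag{3}
$$

The original proof splits an excess risk into seven terms. It also relies on two-sided concentration of the KOM discrepancy, through the non-commutative Khintchine inequality. The proof in Appendix B needs neither.

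Case (i) follows at once from the logarithmic regret bound of Hazan et al. (2007), which we rederive. It is deterministic, so it also holds when $z^{[2]}$ is learned from the stream. In case (ii), we bound $\|w_0-w_*\|$ by the triangle inequality. Only an upper bound on the empirical discrepancy is required, and testing the single rotation that is optimal for the distribution provides it.

## 5. Conclusion

The KOM bound follows from one sign condition and one triangle inequality, and it remains true without its linear term. The regret theorem requires no matrix concentration. Proposition 3.2 shows that the spectral distance between Gram matrices already controls the gap. It would be interesting to know whether that distance can also be minimized efficiently in one pass.

## A. Proofs for the Gap between Classifiers

### A.1. Proof of Theorem 3.1

Put $\mathbf P=\mathbf K^{[1]}/(nr^2)$ and $\mathbf Q=\mathbf K^{[2]}/(nr^2)$. Both are positive semidefinite with trace at most $1$, so their eigenvalues lie in $[0,1]$. Hence $\|\mathbf P-\mathbf I/2\|\le1/2$ and $\varepsilon:=\|\mathbf P-\mathbf Q\|\le1$. With the coefficients of Eqn. (2), define

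$$
a_i=y_i\alpha_i^{[1]}/\sqrt n,\qquad b_i=y_i\alpha_i^{[2]}/\sqrt n,\qquad d=a-b,\qquad p=\mathbf Pa-\mathbf Qb .
$$

Then $\|a\|,\|b\|,\|d\|\le1$, and $h_*^{[1]}(x_i^{[1]})-h_*^{[2]}(x_i^{[2]})=r^2\sqrt n\,p_i/\lambda$.

If $\alpha_i^{[1]}>\alpha_i^{[2]}$, then $\alpha_i^{[1]}>0$ and $\alpha_i^{[2]}<1$. Thus $y_ih_*^{[1]}(x_i^{[1]})\le1\le y_ih_*^{[2]}(x_i^{[2]})$, which gives $p_id_i\le0$. The opposite case is symmetric, so

$$
\langle p,d\rangle\le0 . \tag{4}
$$

It follows that

$$
\|p\|^2+\|d/2\|^2\le\|p-d/2\|^2=\big\|(\mathbf P-\mathbf I/2)d+(\mathbf P-\mathbf Q)b\big\|^2\le(\|d/2\|+\varepsilon)^2 . \tag{5}
$$

Therefore $\|p\|^2\le\varepsilon+\varepsilon^2\le(\varepsilon/2+\sqrt\varepsilon)^2$, where the last step uses $\varepsilon\le1$.

To bound $\varepsilon$, let $\mathbf U$ attain $\hat{\mathcal E}$, and put $\mathbf A=\mathbf U\sqrt{\mathbf P}$ and $\mathbf B=\sqrt{\mathbf Q}$. Both have norm at most $1$, so

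$$
\varepsilon=\|\mathbf A^\top(\mathbf A-\mathbf B)+(\mathbf A-\mathbf B)^\top\mathbf B\|\le2\|\mathbf A-\mathbf B\|_F=2\hat{\mathcal E}/r . \tag{6}
$$

By the Cauchy–Schwarz inequality,

$$
\hat\rho\le\frac{r^2}\lambda\|p\|\le\frac{r^2}\lambda\Big(\frac\varepsilon2+\sqrt\varepsilon\Big)\le\frac r\lambda\hat{\mathcal E}+\frac r\lambda\sqrt{2r\hat{\mathcal E}} .\qquad\square
$$

### A.2. Proof of Proposition 3.2

Put $\mathbf P_0=\mathbf P-\mathbf I/2$ and $\mathbf Q_0=\mathbf Q-\mathbf I/2$, both of norm at most $1/2$. The first inequality of Eqn. (5) gives

$$
\begin{aligned}
\|p\|^2&\le\|\mathbf P_0a-\mathbf Q_0b\|^2-\|\mathbf P_0(a-b)\|^2
=\big\langle(\mathbf P-\mathbf Q)b,\ \mathbf P_0(2a-b)-\mathbf Q_0b\big\rangle\\
&\le\frac\varepsilon2\|b\|\big(\|2a-b\|+\|b\|\big)
\le\frac\varepsilon4\big(\|2a-b\|^2+3\|b\|^2\big)
=\varepsilon\sum_{i=1}^n(a_i^2-a_ib_i+b_i^2).
\end{aligned}
$$

Since $a_ib_i\ge0$, each summand is at most $\max\{a_i^2,b_i^2\}\le1/n$. Hence $\|p\|^2\le\varepsilon$. The root-mean-square gap equals $r^2\|p\|/\lambda$, so this and Eqn. (6) prove the inequalities.

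For the example, take linear kernels, all labels $+1$, $\lambda=1/6$ and $0<s\le1/2$. Each row below satisfies the optimality conditions of Eqn. (2), which are sufficient by convexity.

| Space | Instances | Coefficients $\alpha$ | Weight vector | Predictions |
|---|---|---|---|---|
| old | $(1,s),\ (1,-s),\ (2,1)$ | $\frac14,\ \frac14,\ 0$ | $(1,0)$ | $1,\ 1,\ 2$ |
| new | $(1-s^2,s),\ (1+s^2,-s),\ (2,1)$ | $\frac12+\frac{s^2}4,\ \frac{s^2}4,\ 0$ | $(1,s)$ | $1,\ 1,\ 2+s$ |

All instances have squared norm at most $5$, and $\hat\rho=s/3$. Let $\mathbf X^{[k]}$ have the instances as columns, with a zero row appended. By polar decomposition, $\mathbf X^{[k]}$ is an orthogonal matrix times $\sqrt{\mathbf K^{[k]}}$. Hence $\hat{\mathcal E}\le\|\mathbf X^{[1]}-\mathbf X^{[2]}\|_F/\sqrt3\le s^2$. Finally, $\hat{\mathcal E}>0$ by Theorem 3.1, since $\hat\rho>0$. $\square$

## B. Proof of Theorem 4.1

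We first recall the standard analysis of gradient descent (Hazan et al., 2007), dropping the superscript $[k]$. Let $\mathcal B=\{w:\|w\|\le r/\lambda\}$. Outside $\mathcal B$, every loss decreases as $w$ moves toward $0$, so all empirical and population minimizers lie in $\mathcal B$. On $\mathcal B$, subgradients have norm at most $2r$. Each update has the form

$$
w_t=(1-\lambda\tau_t)w_{t-1}+\tau_t\alpha y_tz_t\quad\text{with}\quad\alpha\in[0,1], \tag{7}
$$

so iterates that start in $\mathcal B$ stay there when $0<\lambda\tau_t\le1$. In that case, strong convexity and the expansion of $\|w_t-u\|^2$ give, for every $u$,

$$
\ell_t(w_{t-1})-\ell_t(u)\le\Big(\frac1{2\tau_t}-\frac\lambda2\Big)\|w_{t-1}-u\|^2-\frac1{2\tau_t}\|w_t-u\|^2+2r^2\tau_t . \tag{8}
$$

For $\tau_t=1/(\lambda t)$, this telescopes to

$$
\sum_{t=1}^m\big(\ell_t(w_{t-1})-\ell_t(u)\big)+\frac{\lambda m}2\|w_m-u\|^2\le\frac{2r^2}\lambda(1+\ln m). \tag{9}
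$$

We use two scalar inequalities (Azuma, 1967; Boucheron et al., 2013). For $L>0$, each holds with probability at least $1-e^{-L}$.

- **Azuma.** If $|X_t|\le M$ and each $X_t$ has nonnegative conditional mean given the past, then $\sum_{t=1}^mX_t\ge-M\sqrt{2mL}$.
- **Bernstein.** If $X_1,\dots,X_m\in[0,M]$ are i.i.d. with mean $\mu$, then their average is at most $\mu+\sqrt{2M\mu L/m}+2ML/(3m)\le(\sqrt\mu+\sqrt{ML/m})^2$.

The first lemma uses the martingale argument of Cesa-Bianchi et al. (2004).

**Lemma B.1.** *For $m$ i.i.d. losses, let $\hat w$ and $\bar w$ be the empirical and population minimizers. Let $w_m$ be the last iterate from $0$ with $\tau_t=1/(\lambda t)$. For $L\ge1$, with probability at least $1-e^{-L}$, any two of these three vectors are within distance $9(r/\lambda)(L/m)^{1/4}$.*

*Proof.* Azuma's inequality applies to $X_t=\ell_t(w_{t-1})-\ell_t(\bar w)$ with $M=4r^2/\lambda$. So the sum in Eqn. (9) is at least $-M\sqrt{2mL}$ for $u=\bar w$. Replacing $\bar w$ by $\hat w$ can only increase that sum. Since $1+\ln m\le2\sqrt m$, both choices give $\|w_m-u\|^2\le20(r/\lambda)^2\sqrt{L/m}$. The claim follows from $2\sqrt{20}<9$. $\square$

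The second lemma is the weight estimate used by Cortes et al. (2010) and Xing et al. (2025). It also follows directly from Eqn. (4).

**Lemma B.2.** *Let $w$ and $w'$ be the empirical minimizers for features $(z_i)_{i=1}^n$ and $(z_i')_{i=1}^n$ of norm at most $r$, with the same labels. Put $\xi=(\frac1n\sum_i\|z_i-z_i'\|^2)^{1/2}$. Then $\|w-w'\|\le\sqrt{2r\xi}/\lambda$.*

*Proof.* Let $\mathbf A$ and $\mathbf B$ have columns $z_i/\sqrt n$ and $z_i'/\sqrt n$. With $a,b$ as in Appendix A.1, we have $\lambda w=\mathbf Aa$ and $\lambda w'=\mathbf Bb$. Expanding both sides shows that

$$
\|\mathbf Aa-\mathbf Bb\|^2=\langle a-b,\mathbf A^\top\mathbf Aa-\mathbf B^\top\mathbf Bb\rangle+\langle(\mathbf A-\mathbf B)b,\mathbf Aa\rangle-\langle(\mathbf A-\mathbf B)a,\mathbf Bb\rangle .
$$

The first term is $r^2\langle d,p\rangle\le0$. Each of the other two is at most $r\xi$ in absolute value. $\square$

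***Proof of Theorem 4.1.*** Put $L=\ln(6/\delta)>1$. The right side of Eqn. (3) is at least $72r^2/(\lambda T_2^{5/8})$.

*Case (i).* By Eqn. (9) and $1+\ln T_2\le3T_2^{3/8}$, we have $\mathrm{Reg}\le6r^2/(\lambda T_2^{5/8})$.

*Case (ii).* Put $\Delta=\|w_0-w_*\|\le2r/\lambda$, so that $\lambda\tau_t\le2/\sqrt{T_2}$. If $\Delta=0$, the regret is zero. If $T_2\le3$, Eqn. (7) keeps the charged iterates in the ball of radius $5r/\lambda$, where the losses are $6r$-Lipschitz. Then $\mathrm{Reg}\le36r^2/\lambda$, which suffices because $3^{5/8}<2$. In all other cases $0<\lambda\tau_t\le1$, and summing Eqn. (8) gives

$$
\mathrm{Reg}\le\frac{5r\Delta}{2\sqrt{T_2}} . \tag{10}
$$

Let $\xi^2$ be the average of $\|\mathbf U_*z_t^{[1]}-z_t^{[2]}\|^2$ over the evolving stage. Replacing $\mathbf U_*$ by a fixed rotation attaining $\mathcal E$ can only increase this average. Bernstein's inequality with $M=4r^2$ therefore gives

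$$
\xi\le\mathcal E+2r\sqrt{L/T_e} \tag{11}
$$

with probability at least $1-\delta/6$.

Let $\bar w^{[k]}$ be the population minimizers and $\hat w^{[k]}$ the empirical minimizers on the evolving stage. Since $\mathbf U_*$ is an isometry,

$$
\Delta\le\|v-\bar w^{[1]}\|+\|\bar w^{[1]}-\hat w^{[1]}\|+\|\mathbf U_*\hat w^{[1]}-\hat w^{[2]}\|+\|\hat w^{[2]}-\bar w^{[2]}\|+\|\bar w^{[2]}-w_*\| .
$$

The vector $\mathbf U_*\hat w^{[1]}$ is the minimizer for the features $\mathbf U_*z_t^{[1]}$, so Lemma B.2 and Eqn. (11) bound the middle term. Lemma B.1 bounds each of the other four. Write $s_j=(L/T_j)^{1/4}$ for $j\in\{1,e,2\}$. With probability at least $1-5\delta/6$,

$$
\frac{\lambda\Delta}r\le\sqrt{\frac{2\mathcal E}r}+9s_1+20s_e+9s_2\le\sqrt{\frac{2\mathcal E}r}+24\,(s_1^2+s_e^2+s_2^2)^{1/2}.
$$

Substituting into Eqn. (10) proves Eqn. (3), because $\frac52\sqrt2<4$, $\frac52\cdot24<72$ and $T_2^{-1/2}\le T_2^{-1/4}$. $\square$

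*Remark.* If the two feature maps have different dimensions, pad the shorter one with zeros. The rectangular alignment matrix of Xing et al. (2025, Appendix C.1) is then a block of a square minimizer $\mathbf U_*$. Using it amounts to projecting $w_0$ onto a coordinate subspace containing $w_*$. This increases neither $\|w_0\|$ nor $\Delta$, so the same proof applies.
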